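# A single-crossing proof of the Aloha throughput–fairness tradeoff

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xie and Weber determined the fairest rate vectors of a given sum throughput for $n$-user slotted Aloha on the collision channel. Their feasible set is the standard inner bound on the stability region, and fairness is measured by Jain's index or by $\alpha$-fair utility with $\alpha\ge1$. This paper gives a short, self-contained proof of both characterizations, under an equality and under an inequality constraint on the throughput. The claimed optimum is compared directly with an arbitrary competitor. The arithmetic–geometric mean inequality ranks the two vectors for a shifted logarithmic utility, and a single sign change transfers the ranking to the fairness measure. Under the equality constraint, the method also extends the $\alpha$-fair characterization to $0<\alpha<1$.

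**Index Terms.** Aloha; throughput–fairness tradeoff; Jain's index; $\alpha$-fair utility; single crossing.

## I. Introduction

This paper concerns how evenly $n$ users of slotted Aloha can share a collision channel while delivering a prescribed total throughput. When all queues are backlogged, equal rates are possible up to a throughput of $(1-1/n)^{n-1}$. A higher target can be met only by favoring some users.

Xie and Weber [1] showed that the best way to do so depends on the fairness measure. For Jain's index, some users may be silenced, and the rest contend with a common probability, except for at most one who contends less. For $\alpha$-fair utility with $\alpha\ge1$, one user contends more and all others contend equally. In both cases the contention probabilities sum to one.

The two answers have a common explanation. Cap every user's rate at a level $u$, and let $D(u)$ be the capped throughput of the claimed optimum minus that of a competitor with the same total. Feasibility of the competitor makes one weighted integral of $D$ nonnegative. The shape of the claimed optimum lets $D$ change sign at most once. Changing the weight monotonically in the appropriate direction then makes the integral positive, and the new integral measures the difference in fairness.

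### A. Related work

The proof in [1] has three stages. (Descriptions and theorem numbers refer to the arXiv version of May 2016.) Majorization and Post's geometric results [2] first restrict the search to probability vectors. The Karush–Kuhn–Tucker conditions then leave at most two nonzero contention probabilities. Finally, their multiplicities are treated as real variables and optimized by implicit differentiation, with separate chains of estimates for Jain's index, for $\alpha=1$, and for $\alpha>1$. We know of no other proof, and the argument here needs none of these stages.

Its ingredients have precedents. Lemma 2 is a form of the polynomial membership test of Xie, Walsh, and Weber [3, §II]. Lemma 3 is the classical representation behind majorization [4]. Proving inequalities by counting sign changes is the method of Karlin and Novikoff [5]. Using a single crossing to pass from one utility to another is familiar in economics, for example from Diamond and Stiglitz [6] and Jewitt [7]. The concavity used for Theorem 4 is standard in utility maximization for random access [8].

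The two optimal shapes are also known extremizers for entropies and power sums, as in Harremoës and Topsøe [9], Cîrtoaje's equal variable method [10], and Sakai and Iwata [11]. Brady [12] identifies extremal vectors with fixed power sums using sign changes and integrality, which is close to the counting step in Proposition 2. The contribution here is to combine the membership test with a crossing argument, so that the Aloha problem becomes a direct comparison. No result from these works is assumed.

### B. Outline and contributions

The model is given in §II, and §III derives the inequality common to both fairness measures. Jain's index is treated in §IV and $\alpha$-fairness in §V. The comparisons are proved where they are stated. Two appendices deduce the theorems from them and supply the extension to $0<\alpha<1$, on which nothing else depends.

Table I matches the results with those of [1]. Theorems 3 and 6 of [1], which describe further properties of the resulting curves, are neither used nor reproved.

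**Table I. Summary of results**

| Result | Description | In [1] |
|---|---|---|
| Prop. 1 | Integral inequality implied by feasibility | |
| Prop. 2 | Comparison for Jain's index | |
| Thm. 1 | Jain's index, equality constraint | Thm. 1 |
| Thm. 2 | Jain's index, inequality constraint | Thm. 2 |
| Prop. 3 | Comparison for $\alpha\ge1$ | |
| Thm. 3 | $\alpha\ge1$, equality constraint | Thm. 4 |
| Thm. 4 | $\alpha\ge1$, inequality constraint | Thm. 5 |
| Thm. 5 | $0<\alpha<1$, equality constraint | not covered |

## II. Model and problem statement

### A. General notation

Throughout, $n\ge2$. Bold letters denote $n$-vectors, $\mathbf 1=(1,\dots,1)$, and $\|\cdot\|$ is the Euclidean norm. Vectors are compared entry by entry.

### B. The protocol and the inner bound $\Lambda$

Under a *control* $\mathbf p\in[0,1]^n$, backlogged user $i$ transmits in each slot with probability $p_i$, independently of the others. A transmission succeeds when it is the only one in its slot. The success probabilities and the feasible set are

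$$
x_i(\mathbf p)=p_i\prod_{j\ne i}(1-p_j),\qquad
\Lambda=\{\mathbf x:\ \mathbf 0\le\mathbf x\le\mathbf x(\mathbf p)\text{ for some }\mathbf p\in[0,1]^n\}. \tag{1}
$$

A control with $\mathbf 0\le\mathbf x\le\mathbf x(\mathbf p)$ is *compatible* with $\mathbf x$. A control with an entry equal to one serves at most one user. Hence, if $\mathbf x$ has two or more positive entries, every compatible control lies in $[0,1)^n$. On that set,

$$
x_i(\mathbf p)=\pi(\mathbf p)\,\frac{p_i}{1-p_i},\qquad \pi(\mathbf p)=\prod_j(1-p_j)>0. \tag{2}
$$

In particular, $\mathbf x(\mathbf p)$ has the same ordering, ties, and zeros as $\mathbf p$.

Call a control $\mathbf q$ *efficient* if $\mathbf q\in[0,1)^n$ and $\sum_iq_i=1$. Both $\mathbf q$ and $\mathbf x(\mathbf q)$ then have at least two positive entries.

### C. Throughput and two fairness measures

The throughput is $T(\mathbf x)=\sum_ix_i$. It is at most one on $\Lambda$, because the success events are disjoint. Jain's index [13] and the $\alpha$-fair utility [14] are

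$$
F_J(\mathbf x)=\frac{T(\mathbf x)^2}{n\|\mathbf x\|^2},\qquad
F_\alpha(\mathbf x)=\sum_iU_\alpha(x_i),\qquad
U_\alpha(v)=\begin{cases}\log v,&\alpha=1,\\ v^{1-\alpha}/(1-\alpha),&\alpha\ne1,\end{cases} \tag{3}
$$

where $U_\alpha(0)=-\infty$ for $\alpha\ge1$. For either measure $F$, the problem is to find

$$
F^*(\theta)=\max\{F(\mathbf x):\ \mathbf x\in\Lambda,\ T(\mathbf x)=\theta\}, \tag{4}
$$

and to solve the variant with $T(\mathbf x)\ge\theta$. An *optimal control* is one compatible with a maximizer. Every maximizer exhibited below has the form $\mathbf x(\mathbf p)$, so the results also solve the problems as posed over controls in [1].

The *critical throughputs* are $\theta_t=\tau(t)$ for $t=1,\dots,n$, where $\tau(1)=1$ and $\tau(v)=(1-1/v)^{v-1}$ for $v>1$.

**Lemma 1.** *The function $\tau$ is continuous, strictly decreasing, and convex on $[1,\infty)$, and differentiable on $(1,\infty)$. The throughputs of the constant controls $s\mathbf 1$, $0\le s\le1$, fill exactly the interval $[0,\theta_n]$.*

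*Proof.* We have $\tau(v)\to1$ as $v\downarrow1$. For $v>1$,

$$
(\log\tau)'=\log(1-1/v)+1/v<0,\qquad(\log\tau)''=\frac1{v^2(v-1)}>0,
$$

and a log-convex function is convex. The throughput of $s\mathbf 1$ is $ns(1-s)^{n-1}$, which vanishes at $s=0$ and is largest at $s=1/n$. ∎

## III. Properties of efficient controls

### A. A product inequality

**Lemma 2.** *Let $\mathbf q$ be efficient and $\mathbf y=\mathbf x(\mathbf q)$.*

1. *If $\mathbf p\in[0,1)^n$ is compatible with $\mathbf x$, then $\prod_i(z+x_i)\le z^{n-1}$ for $z=\pi(\mathbf p)$.*
2. *For every $z>0$, $\prod_i(z+y_i)\ge z^{n-1}$.*
3. *The only control compatible with $\mathbf y$ is $\mathbf q$.*

*Proof.* 1) By (2), $z+x_i\le z/(1-p_i)$. Multiply over $i$.

2) Put $r=\pi(\mathbf q)/z$. By (2) and the weighted arithmetic–geometric mean inequality,

$$
z+y_i=\frac{z\,(1-q_i+q_ir)}{1-q_i}\ \ge\ \frac{z\,r^{q_i}}{1-q_i}.
$$

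Since $\sum_iq_i=1$, the right sides have product $z^nr/\pi(\mathbf q)=z^{n-1}$.

3) A control $\mathbf p$ compatible with $\mathbf y$ lies in $[0,1)^n$. For $z=\pi(\mathbf p)$, both 1) and 2) apply to $\mathbf y$, so all the inequalities above are equalities. Equality of the means at an index with $0<q_i<1$ forces $r=1$. Hence $z/(1-p_i)=z+y_i=z/(1-q_i)$ for all $i$. ∎

### B. Capped throughputs

For $\mathbf x,\mathbf y\in[0,1]^n$ and $u\in[0,1]$, define

$$
C_{\mathbf x}(u)=\sum_i\min(x_i,u),\qquad D(u)=C_{\mathbf y}(u)-C_{\mathbf x}(u). \tag{5}
$$

The function $C_{\mathbf x}$ is continuous and piecewise linear. It is at most $T(\mathbf x)$, with equality for $u\ge\max_ix_i$. Its right slope is the nonincreasing, integer-valued function

$$
N_{\mathbf x}(u)=\#\{i:x_i>u\}.
$$

Consequently, $D$ vanishes identically only if $\mathbf x$ is a permutation of $\mathbf y$.

**Lemma 3.** *Let $0\le m<1$, and let $\mathbf x,\mathbf y\in[m,1]^n$ have equal throughput. Then $D=0$ on $[0,m]$, and every $f\in C^2[m,1]$ satisfies*

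$$
\sum_if(y_i)-\sum_if(x_i)=-\int_m^1f''(u)D(u)\,du. \tag{6}
$$

*Proof.* Both capped throughputs equal $nu$ on $[0,m]$. The function

$$
v\mapsto f(v)+\int_m^1f''(u)\min(v,u)\,du
$$

has constant derivative $f'(v)+\int_v^1f''=f'(1)$ on $[m,1]$. It is therefore affine, and has the same sum over the entries of $\mathbf x$ as over those of $\mathbf y$. ∎

**Proposition 1.** *Let $\mathbf q$ be efficient and $\mathbf y=\mathbf x(\mathbf q)$. Suppose $\mathbf x\in\Lambda$ has $T(\mathbf x)=T(\mathbf y)$ and is not a permutation of $\mathbf y$. Then there is $z>0$ such that*

$$
\int_0^1\frac{D(u)}{(z+u)^2}\,du\ge0. \tag{7}
$$

*Moreover, $D>0$ on some open interval.*

*Proof.* If $\mathbf x$ has only one positive entry, then $C_{\mathbf x}(u)=\min(T(\mathbf y),u)\le C_{\mathbf y}(u)$, and any $z$ will do. Otherwise Lemma 2 gives $z>0$ with

$$
\sum_i\log(z+x_i)\le(n-1)\log z\le\sum_i\log(z+y_i).
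$$

Lemma 3 with $m=0$ and $f(v)=\log(z+v)$ turns this into (7). Since $D$ is continuous and not identically zero, (7) forces it to be positive on an interval. ∎

## IV. Jain–Chiu–Hawe fairness tradeoff

### A. Preliminary results

For $t\in\{2,\dots,n\}$ and $0<s\le1/t$, consider the efficient control

$$
\mathbf q=(s,\underbrace{\ell,\dots,\ell}_{t-1},0,\dots,0),\qquad \ell=\frac{1-s}{t-1}\ge s. \tag{8}
$$

**Proposition 2.** *Let $\mathbf y=\mathbf x(\mathbf q)$ with $\mathbf q$ as in (8). If $\mathbf x\in\Lambda$ has $T(\mathbf x)=T(\mathbf y)$ and is not a permutation of $\mathbf y$, then $F_J(\mathbf x)<F_J(\mathbf y)$.*

*Proof.* By (2), $\mathbf y=(a,b,\dots,b,0,\dots,0)$ with $0<a\le b$ and $t$ positive entries. Suppose $D(u)>0$. Then

$$
uN_{\mathbf x}(u)\le C_{\mathbf x}(u)<C_{\mathbf y}(u)\le tu,
$$

so $N_{\mathbf x}(u)\le t-1$. Thus $C_{\mathbf x}$ has slope at most $t-1$ from $u$ onward, while $C_{\mathbf y}$ has slope at least $t-1$ on $[0,b)$. It follows that $D(v)\ge D(u)>0$ for $u\le v\le b$. For $v\ge b$ we have $C_{\mathbf y}(v)=T(\mathbf x)\ge C_{\mathbf x}(v)$.

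So $D$ is never negative after it has been positive. With $c=\inf\{u:D(u)>0\}$, we have $D\le0$ on $[0,c)$ and $D\ge0$ on $(c,1]$.

Take $z$ from Proposition 1. The factor $(z+c)^2/(z+u)^2$ exceeds one for $u<c$ and is less than one for $u>c$. Multiplying $D$ by it therefore never increases $D$, and strictly decreases it on an interval. By Lemma 3 with $f(v)=-v^2/2$, and then (7),

$$
\frac{\|\mathbf x\|^2-\|\mathbf y\|^2}{2}=\int_0^1D(u)\,du\ >\ (z+c)^2\int_0^1\frac{D(u)}{(z+u)^2}\,du\ \ge\ 0. \tag{9}
$$

As the throughputs agree, $F_J(\mathbf x)<F_J(\mathbf y)$. ∎

### B. Main results

It remains only to choose $t$ and $s$ to meet the target throughput.

**Theorem 1 (Tradeoff under Jain's index).** *Let $n\ge2$ and $\theta\in(0,1]$. Problem (4) for $F_J$ has the following solution.*

1. *If $\theta<\theta_n$, then $F_J^*(\theta)=1$, attained at $(\theta/n)\mathbf 1$.*
2. *If $\theta=\theta_t$ with $1\le t\le n$, the optimal control has $t$ entries equal to $1/t$ and all others zero, and $F_J^*(\theta)=t/n$. The function $\tilde T(F)=\tau(nF)$ satisfies $\tilde T(t/n)=\theta_t$. It is decreasing and convex on $[1/n,1]$, and differentiable for $F>1/n$.*
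3. *If $\theta_t<\theta<\theta_{t-1}$ with $2\le t\le n$, the optimal control is (8), where $s$ is the unique root in $(0,1/t)$ of*

$$
s(1-\ell)^{t-1}+(1-s)^2(1-\ell)^{t-2}=\theta,\qquad \ell=\frac{1-s}{t-1}. \tag{10}
$$

*In regimes 2) and 3), the maximizer and the optimal control are unique up to permutation.*

**Theorem 2.** *Replacing $T(\mathbf x)=\theta$ by $T(\mathbf x)\ge\theta$ in Theorem 1 leaves the maximum value unchanged. For $\theta\ge\theta_n$, it also leaves the set of maximizers unchanged.*

Both theorems are deduced from Proposition 2 in Appendix I.

## V. $\alpha$-fair network utility maximization

### A. Preliminary results

For $0<s\le1/n$, consider the efficient control

$$
\mathbf q=(s,\dots,s,\ell),\qquad \ell=1-(n-1)s\ge s. \tag{11}
$$

For this shape, the sign change of $D$ runs in the opposite direction.

**Proposition 3.** *Let $\alpha\ge1$ and $\mathbf y=\mathbf x(\mathbf q)$ with $\mathbf q$ as in (11). If $\mathbf x\in\Lambda$ has $T(\mathbf x)=T(\mathbf y)$ and is not a permutation of $\mathbf y$, then $F_\alpha(\mathbf x)<F_\alpha(\mathbf y)$.*

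*Proof.* By (2), $\mathbf y=(a,\dots,a,b)$ with $0<a\le b$. Let $M=\max_ix_i$, and suppose $D(u)<0$. Then $u>a$, since otherwise $C_{\mathbf y}(u)=nu\ge C_{\mathbf x}(u)$. Thus $C_{\mathbf y}$ has slope at most one from $u$ onward, while $C_{\mathbf x}$ has slope at least one on $[0,M)$. It follows that $D(v)\le D(u)<0$ for $u\le v\le M$. For $v\ge M$ we have $C_{\mathbf x}(v)=T(\mathbf y)\ge C_{\mathbf y}(v)$.

So $D$ is never positive after it has been negative. By Proposition 1, the number $c=\sup\{u:D(u)>0\}$ is positive, and

$$
D\ge0\ \text{ on }[0,c),\qquad D\le0\ \text{ on }(c,1]. \tag{12}
$$

If $\mathbf x$ has a zero entry, then $F_\alpha(\mathbf x)=-\infty$ and we are done. Otherwise take $z$ from Proposition 1 and set

$$
w(u)=u^{-\alpha-1}(z+u)^2=u^{1-\alpha}(1+z/u)^2.
$$

Since $\alpha\ge1$, the function $w$ is strictly decreasing. By (12), $(w(u)-w(c))D(u)$ is nonnegative, and it is positive on an interval. Apply Lemma 3 with $f=U_\alpha$ and with $m>0$ the smallest entry of $\mathbf x$ and $\mathbf y$. Since $U_\alpha''(u)=-\alpha u^{-\alpha-1}$, this gives

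$$
\frac{F_\alpha(\mathbf y)-F_\alpha(\mathbf x)}{\alpha}
=\int_0^1w(u)\frac{D(u)}{(z+u)^2}\,du
\ >\ w(c)\int_0^1\frac{D(u)}{(z+u)^2}\,du\ \ge\ 0, \tag{13}
$$

where the last step is (7). ∎

### B. Main results

**Theorem 3 (Tradeoff under $\alpha$-fairness).** *Let $n\ge2$, $\alpha\ge1$, and $\theta\in(0,1)$. Problem (4) for $F_\alpha$ has the following solution.*

1. *If $\theta\le\theta_n$, the unique maximizer is $(\theta/n)\mathbf 1$, and $F_\alpha^*(\theta)=nU_\alpha(\theta/n)$.*
2. *If $\theta>\theta_n$, the maximizer and the optimal control are unique up to permutation. The optimal control is (11), where $s$ is the unique root in $(0,1/n)$ of*

$$
((n-1)s)^2(1-s)^{n-2}+(1-(n-1)s)(1-s)^{n-1}=\theta. \tag{14}
$$

*Remark 1.* The vector displayed in [1, Thm. 4] has one small entry. This is a misprint: the parameter $k^*=n-1$ and the polynomial equation in that theorem both describe (11).

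**Theorem 4.** *Let $\alpha\ge1$, and replace $T(\mathbf x)=\theta$ by $T(\mathbf x)\ge\theta$ in Theorem 3. For $\theta>\theta_n$, the maximum value and the maximizers are unchanged. For $\theta\le\theta_n$, the maximum is $nU_\alpha(\theta_n/n)$, and the unique optimal control is $\mathbf 1/n$.*

Both theorems are proved in Appendix II-A.

### C. The range $0<\alpha<1$

For $\alpha<1$, the weight $w$ need not be monotone. However, (13) only compares $w(u)$ with $w(c)$ at points where $D(u)\ne0$. A suitable choice of $z$ preserves that comparison.

**Theorem 5.** *Under the equality constraint $T(\mathbf x)=\theta$, the conclusions of Theorem 3 also hold for $0<\alpha<1$.*

The proof is in Appendix II-B. No claim is made about the inequality constraint in this range.

## VI. Conclusion

Both tradeoffs over $\Lambda$ follow from inequality (7) and a count of slopes. For the control (8), the difference of capped throughputs can cross only from negative to positive, which suits the quadratic objective behind Jain's index. For the control (11), it can cross only from positive to negative, which suits $\alpha$-fair utility. Because the comparisons are direct and strict, they give existence and uniqueness of the optimum together, up to permutation. Under the equality constraint, the same allocation is optimal for every $\alpha>0$.

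## Appendix I. Proofs from §IV

*Proof of Theorem 1.* Regime 1) follows from Lemma 1 and the Cauchy–Schwarz bound $F_J\le1$. Lemma 1 also gives the properties of $\tilde T$.

Let $\theta\in[\theta_t,\theta_{t-1})$ with $t\ge2$. The left side of (10) is the throughput of the control (8). It is continuous in $s$, and equals $\theta_{t-1}$ at $s=0$ and $\theta_t$ at $s=1/t$. If $\theta=\theta_t$, take $s=1/t$, which gives $F_J=t/n$. Otherwise take any root $s\in(0,1/t)$.

By Proposition 2, the maximizers are exactly the permutations of $\mathbf x(\mathbf q)$. By Lemma 2(3), the optimal controls are exactly the permutations of $\mathbf q$. The same reasoning applies to every root in $(0,1/t]$. Every such root is therefore the smallest positive entry of the same control, so the root is unique.

Finally, $\theta=\theta_1=1$ requires exactly one transmission almost surely. The number of transmissions then has variance $\sum_ip_i(1-p_i)=0$, so $\mathbf p$ is a coordinate unit vector and $F_J=1/n$. ∎

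*Proof of Theorem 2.* For $\theta<\theta_n$, the upper bound $F_J=1$ is already attained. For $\theta=1$, the two constraints coincide.

Let $\theta_n\le\theta<1$, and let $\mathbf x\in\Lambda$ have $T(\mathbf x)>\theta$. The vector $\mathbf x'=\theta\mathbf x/T(\mathbf x)$ lies in $\Lambda$, has throughput $\theta$, and has the same index as $\mathbf x$. Any control compatible with $\mathbf x$ is compatible with $\mathbf x'$ and has throughput above $\theta$. Every optimal control in Theorem 1 has throughput exactly $\theta$, so $\mathbf x'$ is not a maximizer. Hence $F_J(\mathbf x)=F_J(\mathbf x')<F_J^*(\theta)$. ∎

## Appendix II. Proofs from §V

### A. Proofs from §V-B

*Proof of Theorem 3.* Strict concavity gives $F_\alpha(\mathbf x)\le nU_\alpha(\theta/n)$, with equality only at $(\theta/n)\mathbf 1$. By Lemma 1, this vector is feasible when $\theta\le\theta_n$.

The left side of (14) is the throughput of the control (11). It equals $1$ at $s=0$ and $\theta_n$ at $s=1/n$, so it has a root in $(0,1/n)$ when $\theta_n<\theta<1$. For any such root, Proposition 3 and Lemma 2(3) identify the maximizers and optimal controls as the permutations of $\mathbf x(\mathbf q)$ and $\mathbf q$. The root is the smallest entry of the optimal control, and is therefore unique. ∎

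*Proof of Theorem 4.* The symmetric function $G(\mathbf p)=F_\alpha(\mathbf x(\mathbf p))$ is strictly concave on $(0,1)^n$. Indeed,

$$
\log x_i(\mathbf p)=\log p_i+\sum_{j\ne i}\log(1-p_j)
$$

is strictly concave, and $v\mapsto U_\alpha(e^v)$ is concave and strictly increasing for $\alpha\ge1$.

Let $\theta\ge\theta_n$, and let $\mathbf x\in\Lambda$ have $T(\mathbf x)>\theta$. We show that $F_\alpha(\mathbf x)<F_\alpha^*(\theta)$. We may assume that all entries of $\mathbf x$ are positive, so a compatible control $\mathbf p$ lies in $(0,1)^n$.

The average $\bar{\mathbf p}$ of the permutations of $\mathbf p$ is a constant control, so its throughput is at most $\theta_n\le\theta$. Thus $\bar{\mathbf p}\ne\mathbf p$, and $G(\bar{\mathbf p})>G(\mathbf p)$. By continuity, some $\mathbf p'\ne\mathbf p$ on the segment from $\mathbf p$ to $\bar{\mathbf p}$ has throughput $\theta$. Concavity gives

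$$
F_\alpha(\mathbf x)\le G(\mathbf p)<G(\mathbf p')\le F_\alpha^*(\theta).
$$

Hence the two constraints have the same maximizers when $\theta\ge\theta_n$.

Lowering the target below $\theta_n$ adds only vectors with $T(\mathbf x)<\theta_n$. These satisfy $F_\alpha(\mathbf x)\le nU_\alpha(T(\mathbf x)/n)<nU_\alpha(\theta_n/n)$. The maximizer therefore remains $\mathbf x(\mathbf 1/n)$, whose only compatible control is $\mathbf 1/n$ by Lemma 2(3). ∎

### B. Proof from §V-C

*Proof of Theorem 5.* It suffices to extend Proposition 3 to $0<\alpha<1$, since the proof of Theorem 3 then applies unchanged. Keep the notation of that proposition, and write $\theta=T(\mathbf x)=T(\mathbf y)$. The derivation of (12) did not involve $\alpha$.

For $v\in[0,1]$, direct integration gives $U_\alpha(v)=v+\alpha\int_0^1u^{-\alpha-1}\min(v,u)\,du$. Hence, even when $\mathbf x$ has zero entries,

$$
F_\alpha(\mathbf y)-F_\alpha(\mathbf x)=\alpha\int_0^1u^{-\alpha-1}D(u)\,du. \tag{15}
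$$

Suppose first that $M\ge b$. We have $D\ge0$ on $[b,1]$. A negative value at some $u<b$ would persist up to $M$, by the proof of Proposition 3, and would give $D(b)<0$. So $D\ge0$ everywhere, and (15) is positive by Proposition 1.

Now suppose that $M<b$, so that $D=0$ on $[b,1]$.

**Step 1: $bc\le M(\theta-M)$.** If $D(u)>0$, then $u<M$. Separating the largest entry of each vector gives

$$
u+\min(\theta-M,u)\le C_{\mathbf x}(u)<C_{\mathbf y}(u)\le u+\theta-b.
$$

Since $\theta-M>\theta-b$, this forces $u<\theta-b$. Thus $c\le M<b$ and $b+c\le\theta$, and

$$
bc=M(b+c-M)-(b-M)(M-c)\le M(\theta-M).
$$

**Step 2: (7) holds for some $z>0$ with $z^2\ge bc$.** Let $\sigma_k$ be the $k$th elementary symmetric polynomial of $\mathbf x$, and put

$$
\varphi(z)=z^{1-n}\prod_i(z+x_i)=z+\theta+\sum_{k=2}^n\sigma_kz^{1-k}.
$$

As $M<b<\theta$, the vector $\mathbf x$ has at least two positive entries. Lemma 2(1) therefore gives $z_0>0$ with $\varphi(z_0)\le1$.

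The function $\varphi$ decreases on $(0,\sqrt{\sigma_2}]$, because $z+\sigma_2/z$ does and the other terms are nonincreasing. So $z=\max(z_0,\sqrt{\sigma_2})$ also satisfies $\varphi(z)\le1$. Lemma 2(2) and Lemma 3 give (7) for this $z$, as in Proposition 1. By Step 1, $z^2\ge\sigma_2\ge M(\theta-M)\ge bc$.

**Step 3: comparison of the weights.** For this $z$, write $w(u)=u^{-\alpha}h(u)$ with $h(u)=(z+u)^2/u$. Then

$$
h(u)-h(c)=(c-u)\left(\frac{z^2}{uc}-1\right),
$$

and the last factor is nonnegative for $0<u\le b$. Hence $w(u)>w(c)$ on $(0,c)$, and $w(u)<w(c)$ on $(c,b]$.

By (12) and the vanishing of $D$ on $[b,1]$, the product $(w(u)-w(c))D(u)$ is nonnegative on $(0,1]$. It is positive on an interval by Proposition 1. Together with (15) and (7), this yields (13). ∎
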